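# Nonparametric Estimation of Multi-Period Expected Shortfall: Minimax Rates at Every Horizon under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** For a one-period loss, Chen (2008) found that the usual kernel estimator does not improve on the sample expected shortfall. Capital, however, is set for the loss over $m$ periods. We consider $n$ stationary, geometrically $\alpha$-mixing losses with a bounded moment of order $s>2$ and long-run variance bounded away from zero. For the $m$-period expected shortfall in excess of the mean, at a fixed tail level, we determine the minimax rate for every $m\ge1$, including all logarithmic factors. If $s>4$, the relative error is of order $\{\min(m,\log n)/n\}^{1/2}$, even for horizons longer than the sample. If $2<s\le4$, there is a further term, of order $\min(m,n^{2/s})^{1-s/4}n^{-1/2}$ up to logarithms. The rate is attained by a new kernel estimator that needs no parametric model and no density. When $m/\log n\to\infty$ and $m/n\to0$, the sample expected shortfall of overlapping sums has asymptotic efficiency zero relative to it, at every process in the class. If the mean loss is added back and must be estimated, the gain at these horizons is a constant factor in asymptotic variance, exceeding five at the 2.5% level.

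**KEYWORDS:** expected shortfall, kernel smoothing, long horizons, minimax rate, weak dependence

# 1. INTRODUCTION

Suppose that a portfolio has value $X_t$ at time $t$, and that its log losses $Y_t=-\log(X_t/X_{t-1})$ form a strictly stationary sequence with mean $\theta$, observed for $t=1,\dots,n$. The loss over $m$ periods is $m\theta+S_m$, where $S_m=\sum_{t=1}^m(Y_t-\theta)$. For $p\in(0,1)$, the value at risk (VaR) of $S_m$ is $\nu_{p,m}=\inf\{x:P(S_m\le x)\ge1-p\}$. Its expected shortfall (ES) is

$$\mu_{p,m}=\frac1p\int_0^p\nu_{u,m}\,du=\min_x\{x+p^{-1}H_m(x)\},\qquad H_m(x)=E(S_m-x)_+. \tag{1}$$

The minimum is attained at $\nu_{p,m}$ (Rockafellar and Uryasev, 2002). We call $\mu_{p,m}$ the *centered* ES and $m\theta+\mu_{p,m}$ the *total* ES. The centered ES is the capital held against unexpected loss, and it is the only unknown when the drift is known. It grows like $\sqrt m$, so an error divided by $\sqrt m$ will be called a relative error.

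For $m=1$, Scaillet (2004) proposed a kernel estimator of the ES. Chen (2008) compared it with the sample ES under geometric $\alpha$-mixing and a moment of order greater than two. He found that the variance reduction which smoothing gives for the VaR (Chen and Tang, 2005) cancels for the ES, and he recommended the sample ES. Bartl and Eckstein (2024) have since given optimal finite-sample guarantees for independent one-period losses.

The question behind Chen's comparison is whether scarce tail data can be used better than by averaging them, without assuming a model. It is most pressing at long horizons, because $n$ daily losses contain only $n/m$ disjoint $m$-day losses. Common practice is to use overlapping sums or to multiply the one-day figure by $\sqrt m$. Danielsson and Zhou (2016) compare the two. Aichele et al. (2026) document the errors caused by overlapping sums and call for a dedicated theory.

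The existing alternatives involve a model or an approximation. Embrechts, Kaufmann and Patie (2005) compare time series models for the one-year ES. Ho, Chen and Tsai (2021) estimate a long-horizon approximation under stochastic volatility. Neuberger and Payne (2021) estimate long-horizon skewness and kurtosis from daily returns. For independent risks one can convolve the empirical distribution (Lauer and Zähle, 2015). The dependent analogue is the block bootstrap (Künsch, 1989; Tewes, Nordman and Politis, 2017). It discards the dependence between neighboring blocks, which in general limits even its variance estimate to the rate $n^{-1/3}$ (Hall, Horowitz and Jing, 1995).

We find the best possible rate at every horizon under Chen's mixing and moment conditions, with a nondegenerate long-run variance and without his density conditions. For the centered ES, the sample estimator is rate optimal when $m=O(\log n)$. Beyond that point its relative error grows like $(m/n)^{1/2}$. The optimal error stops growing if more than four moments are bounded, and it grows more slowly than $\sqrt m$ otherwise. We know of no earlier minimax theory for this problem.

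The estimator rebuilds the characteristic function of $S_m$ at low frequencies from short stretches of data. It uses an expansion of the kind with which Heinrich (1982) factorized characteristic functions of finitely dependent sums; see also Tikhomirov (1980). We turn this expansion into an estimating equation and show that it is stable at every horizon. Its quadratic term corresponds to the trapezoidal lag-window estimator of Politis and Romano (1995), whose rate $(\log n/n)^{1/2}$ for the long-run variance is known.

Section 2 defines the estimators, Section 3 gives the rates, and Section 4 gives standard errors for the total ES. All proofs are in the Appendix.

# 2. NONPARAMETRIC ESTIMATORS

Let $\bar Y$ be the sample mean. For $m\le n$, the centered overlapping sums are $\hat S_t=\sum_{j=1}^m(Y_{t+j}-\bar Y)$, $0\le t\le n-m$. The sample ES is

$$\tilde\mu_{p,m}=\min_x\{x+p^{-1}\tilde H(x)\},\qquad \tilde H(x)=\frac1{n-m+1}\sum_{t=0}^{n-m}(\hat S_t-x)_+. \tag{2}$$

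Let $K$ be a symmetric density with finite variance whose characteristic function $\kappa$ vanishes outside $[-1,1]$. An example is $K(u)=\frac{3}{8\pi}\{\sin(u/4)/(u/4)\}^4$. Let $U$ have density $K$ and be independent of the losses. For a bandwidth $h$, put $d_h(y)=E(y+hU)_+-y_+$. Then

$$H_m=H_{m,h}-J,\qquad H_{m,h}(x)=E(S_m+hU-x)_+,\qquad J(x)=E\,d_h(S_m-x). \tag{3}$$

We estimate the two terms separately.

The function $d_h$ is bounded by a multiple of $h$, so overlapping sums estimate $J$ accurately. Let $\hat J(x)$ be the average of $d_h(\hat S_t-x)$ if $m\le n/2$, and let $\hat J=0$ otherwise. The closeness of the smoothed and unsmoothed averages, which made smoothing unprofitable in Chen (2008), here allows the smoothing bias to be removed cheaply.

Let $\varphi_m$ be the characteristic function of $S_m$. Since $|y|=(2/\pi)\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$,

$$H_{m,h}(x)=-\frac x2+\frac1\pi\int_0^\infty\frac{1-\kappa(h\omega)\,\mathrm{Re}\{e^{-i\omega x}\varphi_m(\omega)\}}{\omega^2}\,d\omega. \tag{4}$$

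This involves $\varphi_m(\omega)$ only for $\omega\le1/h$.

Choose a block length $q$ and put $R=\lceil3\log n\rceil$. For $m\ge q$, write $m=l+(N-1)q$ with $q\le l<2q$. Let $B_1,B_2,\dots$ be the sums of $Y_t-\theta$ over consecutive blocks of lengths $l,q,q,\dots$. Put $\xi_j=e^{i\omega B_j}-1$ and $\Pi_k=\prod_{j\le k}(1+\xi_j)$, with $\Pi_0=1$. Thus $E\Pi_N=\varphi_m(\omega)$. By induction on $r_0$, for $0\le r_0\le k-1$,

$$\Pi_k=\Pi_{k-1}+\sum_{r=1}^{r_0}\xi_{k-r+1}\cdots\xi_k\,\Pi_{k-r-1}+\xi_{k-r_0}\cdots\xi_k\,\Pi_{k-r_0-1}. \tag{5}$$

In each term of the sum, a whole block separates the product of $\xi$'s from $\Pi_{k-r-1}$. The means $E\Pi_k$ therefore nearly satisfy a linear recursion with coefficients

$$u_r^{(l)}(\omega)=E(\xi_1\cdots\xi_r).$$

We write $u_r$ for $u_r^{(q)}$, in which all blocks have length $q$.

For $1\le r\le R$, let $\hat u_r^{(l)}$ be the average of $\xi_1\cdots\xi_r$ over the block patterns that start after times $t=0,\dots,n-(R+1)q$, with $\bar Y$ in place of $\theta$. For $r=1$ only, we average $e^{i\omega B_1}-1-i\omega B_1$ instead of $\xi_1$. Define $\hat u_r=\hat u_r^{(q)}$ in the same way. Starting from $\hat a_0=1$, compute

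$$\hat a_k=\hat a_{k-1}+\sum_{r=1}^{(k-1)\wedge R}\hat u_r\,\hat a_{k-r-1}+\hat u_k^{(l)}I(k\le R), \tag{6}$$

and set $\hat\varphi_m=\hat a_N/\max(1,|\hat a_N|)$.

Let $\hat H_{m,h}$ be (4) with $\hat\varphi_m$ in place of $\varphi_m$. The integral converges because $\hat\varphi_m(\omega)=1+O(\omega^2)$ for every sample. The proposed estimator is

$$\hat\mu_{p,m}=\inf_x\{x+p^{-1}\hat H(x)\},\qquad \hat H=\hat H_{m,h}-\hat J. \tag{7}$$

For $m<q$ we take $\hat H=\tilde H$. Unlike (2), the estimator (7) is also defined for $m>n$.

# 3. MAIN RESULTS

Let $\alpha(k)$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\sigma(Y_t,t\le0)$ and $G\in\sigma(Y_t,t\ge k)$. Fix $s>2$, $\rho\in(0,1)$ and $D\ge2\|\mathcal N(0,1)\|_s$. Let $\mathcal P$ be the class of strictly stationary processes satisfying the following conditions.

(i) $\alpha(k)\le D\rho^k$ for all $k\ge1$.

(ii) $\|Y_0-\theta\|_s\le D$.

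(iii) $\sigma^2=\sum_{k\in\mathbb Z}\mathrm{Cov}(Y_0,Y_k)\ge1$.

The value 1 in (iii) only fixes the unit of measurement. The tuning parameters satisfy, for a constant $A\ge1$,

(iv) $A\log n\le q\le(\log n)^2$ and $h\ge A\sqrt q$.

Put $m_*=n^{2/s}(\log n)^{2-2/s}$ and $M=m\wedge m_*$, and define

$$\gamma_{n,m}=\frac{(m\wedge\log n)^{1/2}+M^{1-s/4}(\log eM)^{(s-1)/2}}{\sqrt n}. \tag{8}$$

**Theorem 1.** *There are $A$, $C$ and $n_0$, depending only on $s,D,\rho$ and $K$, such that under (i)–(iv), for all $n\ge n_0$, $m\ge1$ and $\lambda>0$,*

$$P\Big\{\sup_x|\hat H(x)-H_m(x)|>\lambda\,\frac h{\sqrt{\log n}}\,\sqrt m\,\gamma_{n,m}\Big\}\le\frac C\lambda+\frac{Cq}n.$$

*The same bound holds with $\sup_{0<p<1}p\,|\hat\mu_{p,m}-\mu_{p,m}|$ in place of the supremum over $x$.*

With $q=\lceil A\log n\rceil$ and $h=A\sqrt q$, the relative error at a fixed $p$ is $O_p(\gamma_{n,m})$, uniformly in $m$ and over $\mathcal P$. No estimator has a better rate.

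**Theorem 2.** *For each $p\in(0,1)$ there are $c>0$ and $n_0$, depending only on $p,s,D$ and $\rho$, such that for all $n\ge n_0$ and $m\ge1$,*

$$\inf_{T_n}\sup_{P\in\mathcal P}P\{|T_n-\mu_{p,m}|\ge c\sqrt m\,\gamma_{n,m}\}\ge\frac14.$$

*The infimum is over all estimators based on $Y_1,\dots,Y_n$. The bound remains true if $\theta$ is known to be zero.*

Hence $\gamma_{n,m}$ is the minimax rate of the relative error. For $s>4$ the second term in the numerator of (8) is bounded, and

$$\gamma_{n,m}\asymp\{\min(m,\log n)/n\}^{1/2}.$$

Every horizon can then be handled at the one-period rate, up to a factor $\sqrt{\log n}$ that cannot be removed.

For $2<s\le4$, clusters of large losses create the second term. When $s=3$ it is of order $m^{1/4}\log(em)/\sqrt n$ until $m$ reaches $m_*$, and of order $n^{-1/3}(\log n)^{4/3}$ afterwards.

The estimator depends on the class only through $A$. The choice $q=\lceil\log n\log\log n\rceil$ and $h=\sqrt{\log n}\,\log\log n$ eventually satisfies (iv) for every class, at the cost of a factor $\log\log n$. Because Theorem 1 is simultaneous in $p$, it also covers every risk measure $\sup_{w\in\mathcal W}\int\mu_{p,m}\,w(dp)$ with $\sup_{w\in\mathcal W}\int p^{-1}w(dp)<\infty$.

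The next result shows that the sample ES loses at every process in the class. Let $z=\Phi^{-1}(1-p)$, let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard normal law, and put

$$v_p=2\Big\{\frac{\Phi'(z)}p\Big\}^2\sum_{k\ge2}\frac{\mathrm{He}_{k-2}(z)^2}{(k+1)!}>0. \tag{9}$$

**Theorem 3.** *Fix $p$ and a process in $\mathcal P$. If $m\to\infty$ and $m/n\to0$, then*

$$\frac{\sqrt n}{m\sigma}(\tilde\mu_{p,m}-\mu_{p,m})\xrightarrow{d}\mathcal N(0,v_p).$$

*If $m/\log n\to\infty$, and (iv) holds with the $A$ of Theorem 1 and $h=O(\sqrt{\log n})$, then $\hat\mu_{p,m}-\mu_{p,m}=o_p(m/\sqrt n)$.*

# 4. STANDARD ERRORS

When $\theta$ is unknown, the minimax error for the total ES is of order $m/\sqrt n$. The upper bound follows from Theorem 1, since $\gamma_{n,m}\le C(m/n)^{1/2}$. The lower bound follows by comparing independent normal losses with means $0$ and $n^{-1/2}$. The advantage of the new estimator now appears in the asymptotic variance.

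**Theorem 4.** *Fix $p$ and a process in $\mathcal P$. Under the conditions of the second part of Theorem 3,*

$$\frac{\sqrt n}{m\sigma}\{(m\bar Y+\hat\mu_{p,m})-(m\theta+\mu_{p,m})\}\xrightarrow{d}\mathcal N(0,1).$$

*Under the conditions of the first part, the same expression with $\tilde\mu_{p,m}$ in place of $\hat\mu_{p,m}$ converges to $\mathcal N(0,1+v_p)$.*

The new estimator is thus asymptotically as accurate as if $\mu_{p,m}$ were known and only $\theta$ were estimated by $\bar Y$. Its standard error is $m\hat\sigma/\sqrt n$ for any consistent estimator $\hat\sigma$, such as one based on the spectral density at zero. The resulting normal intervals are asymptotically valid with no upper restriction on $m$. At $p=0.025$, the first three terms of (9) give $v_p>4.3$. Historical simulation with overlapping sums therefore has more than 5.3 times the asymptotic variance.

These results concern the unconditional ES of additive losses and do not cover the VaR. We have not optimized $A$ or studied finite-sample tuning.

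# APPENDIX: PROOFS

Write $Z_t=Y_t-\theta$. The positive constants $C$ and $c$ depend only on $s,D,\rho$ and $K$, and also on $p$ in the proofs of Theorems 2–4. They do not depend on $A$. We first take $A$ large and then $n$ large.

We use the inequality of Davydov (1968). If $V$ and $W$ are measurable with respect to a past and a future at distance $k$, and $1/a+1/b<1$ with $a,b\in(1,\infty]$, then

$$|E(VW)-EV\,EW|\le C\alpha(k)^{1-1/a-1/b}\|V\|_a\|W\|_b. \tag{A.1}$$

It gives $|ES_k^2-k\sigma^2|\le C$ and $ES_k^2\le Ck$. For $x\ge1$ put

$$\chi(x)=x^{2-s/2}(\log ex)^{(s-1)/2}.$$

**Lemma 1.** *For all $k\ge1$ and $x\ge1$,*

$$E\min(S_k^4,x^2S_k^2)\le C\{k^2+k\chi(x)^2\}.$$

*Moreover, $E|S_k|^{s'}\le Ck^{s'/2}$ for some $s'\in(2,3)$ depending only on $s$.*

*Proof.* Put $\Lambda(u)=\log(e/u)$. By (i), at most $C\Lambda(u)$ mixing coefficients exceed $u$. Let $f(Y_0)$ be centered, and let $Q_f$ be the upper quantile function of $|f(Y_0)|$. By Rio (2017, Corollary 1.1 and Theorem 2.1), the sum $\Sigma=\sum_{t=1}^kf(Y_t)$ satisfies

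$$E\Sigma^2\le Ck\int_0^1\Lambda Q_f^2,\qquad E\Sigma^4\le C\Big(k\int_0^1\Lambda Q_f^2\Big)^2+Ck\int_0^1\Lambda^3Q_f^4.$$

Take $a=x/\log(ex)\ge1$. Write $S_k=S'+S''$, where $S'$ and $S''$ sum the centered versions of $Z_tI(|Z_t|\le a)$ and $Z_tI(|Z_t|>a)$. Let $Q$ be the upper quantile function of $|Z_0|$, so that $\int Q^s\le D^s$ and $Q(u)\le Du^{-1/s}$. The two kinds of summand have quantile functions at most $(Q\wedge a)+D$ and $QI(Q>a)+D^sa^{1-s}$, respectively.

Split the integrals at $u=a^{-s}$. Above this point use $\Lambda\le C\log(ea)$ and $\int Q^s\le D^s$. Below it use $Q\le Du^{-1/s}$ and $Q\wedge a\le a$. This gives

$$\int\Lambda Q^2I(Q>a)\le Ca^{2-s}\log(ea),$$

and, for $s\le4$,

$$\int\Lambda^3(Q\wedge a)^4\le Ca^{4-s}\log^3(ea).$$

For $s>4$ the last integral is at most $C$. Hence $ES'^4+x^2ES''^2\le C\{k^2+k\chi(x)^2\}$. The first claim follows because $\min(S_k^4,x^2S_k^2)\le16(S'^4+x^2S''^2)$.

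Taking $x=\lambda\sqrt k$ with $\lambda\ge1$ now gives $P(|S_k|>\lambda\sqrt k)\le C\lambda^{-s''}$ for any fixed $s''\in(2,s\wedge3)$. Choose $s'\in(2,s'')$. $\square$

In Lemmas 2–4, fix $0<\omega\le1/h$ and put $\varepsilon=\omega\sqrt q\le1/A$. Let $y$ be a truncation level with $\sqrt q\le y\le\bar y=n^{s/(s-2)}$. Let $x$ be either $1/\omega$ or $y$, and put

$$\beta=\omega^2\{q+\sqrt q\,\chi(x)\},\qquad\tau=\{q^2+q\chi(y)^2\}/y^2.$$

For either choice of $x$, Lemma 1 shows that every block sum $B$ satisfies

$$E\{\min(\omega^4B^4,\omega^2B^2)I(|B|\le y)\}\le C\beta^2,\qquad E\{B^2I(|B|>y)\}\le C\tau. \tag{A.2}$$

When $y=\bar y$, we have $\tau\le Cq/n$.

The numbers $12^R$, $q$ and $y$ are bounded by powers of $n$ that do not depend on $A$, whereas $\alpha(q)\le Dn^{-A\log(1/\rho)}$. So any fixed product of these numbers, multiplied by a fixed positive power of $\alpha(q)$, is below $n^{-8}$ once $A$ is large. This is how the mixing remainders below are bounded.

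Finally, put

$$z_j=|\xi_j|+\varepsilon\le\min\{3,\omega(|B_j|+\sqrt q)\},\qquad V_r=z_1\cdots z_r,\qquad I_r=I\Big(\max_{j\le r}|B_j|\le y\Big).$$

**Lemma 2.** *For $q\le l<2q$ and $2\le r\le R+1$,*

$$\begin{aligned}\|V_rI_r\|_1&\le(C\varepsilon)^r+\omega^2n^{-4},\\ \|V_rI_r\|_2&\le C4^{-r}\beta+\omega^2n^{-4},\\ \|V_r(1-I_r)\|_1&\le Cr4^{-r}\omega^2\tau+\omega^2n^{-4}.\end{aligned}$$

*Proof.* Let $v_j\in[0,\bar v]$ be a function of $B_j$, and let $a\in\{1,2\}$. Alternate blocks are at least $q$ apart. The Cauchy–Schwarz inequality and repeated use of (A.1) give

$$\Big(E\prod_{j\le r}v_j^a\Big)^2\le E\prod_{j\text{ odd}}v_j^{2a}\;E\prod_{j\text{ even}}v_j^{2a}\le\prod_{j\le r}Ev_j^{2a}+Cr\bar v^{2ar}\alpha(q).$$

Thus

$$\|v_1\cdots v_r\|_a\le\prod_{j\le r}\|v_j\|_{2a}+\bar v^{\,r}\{Cr\alpha(q)\}^{1/(2a)}. \tag{A.3}$$

We have $\|z_j\|_2\le C\varepsilon$ and $\|z_j\|_4^4\le9\|z_j\|_2^2$. Hence $\|z_j\|_2\le\|z_j\|_4\le1/4$ for large $A$.

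Apply (A.3) to $v_j=z_jI(|B_j|\le y)$, with $\bar v=\min(3,2\omega y)$. Then $\bar v^{\,r}\le4\cdot3^R\omega^2y^2$ because $r\ge2$, and $\|v_j\|_4^2\le C\beta$ by (A.2). The first two bounds follow.

If $I_r=0$, let $k$ maximize $|B_k|$. Bound $z_k$ and one neighboring factor by $2\omega|B_k|$, and bound the other neighboring factor, if there is one, by 3. Then

$$V_r(1-I_r)\le12\omega^2\sum_{k=1}^r\Big(\prod_{j\le k-2}z_j\Big)B_k^2I(|B_k|>y)\Big(\prod_{k+2\le j\le r}z_j\Big).$$

The three factors in each summand are separated by whole blocks. By (A.1) with exponents $\infty$ and $s/2$, the expectation factorizes with error at most $C3^rq^2\alpha(q)^{1-2/s}$. By (A.3) with $\bar v=3$, a product of $j\le R+1$ consecutive $z$'s has mean at most $2\cdot4^{-j}$. The two outer products together contain at least $r-3$ factors, so (A.2) gives the third bound. $\square$

Define $G_k=0$ for $k<0$, $G_0=1$, and $G_k=G_{k-1}+\sum_{r=1}^Ru_rG_{k-r-1}$ for $k\ge1$. For a sequence $(d_k)$ that vanishes at negative indices,

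$$d_k=d_{k-1}+\sum_{r=1}^Ru_rd_{k-r-1}+f_k\ \ (k\ge0)\quad\Longrightarrow\quad d_k=\sum_{j=0}^kG_{k-j}f_j. \tag{A.4}$$

**Lemma 3.** *Let $a_k=E\Pi_k$. For all $k\ge1$,*

$$a_k=a_{k-1}+\sum_{r=1}^{(k-1)\wedge R}u_ra_{k-r-1}+u_k^{(l)}I(k\le R)+e_k,\qquad|e_k|\le C\omega^2n^{-2}. \tag{A.5}$$

*Moreover, $|G_k|\le2e^{-k\varepsilon^2/4}$ for $k\ge0$, and $|\varphi_m(\omega)|\le C(e^{-m\omega^2/8}+n^{-2})$ for $m\ge q$.*

*Proof.* We use Lemma 2 with $y=\bar y$. Take expectations in (5) with $r_0=(k-1)\wedge R$. If $k\le R$, the last term has mean $u_k^{(l)}$. Otherwise it contains $R+1$ of the $\xi$'s. Its mean is then at most $C\omega^2n^{-2}$ in modulus, by Lemma 2 and $4^{-R}\le n^{-4}$.

In the terms of the sum, write

$$\Pi_{k-r-1}=1+\sum_{j=1}^{k-r-1}\xi_j\Pi_{j-1}.$$

We have $\|\xi_j\Pi_{j-1}\|_s\le C\omega q$ and $\|\xi_{k-r+1}\cdots\xi_k\|_s\le C2^r\omega q$. These two variables are separated by $k-r-j\ge1$ blocks. By (A.1), the total error from factorizing the expectations is at most

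$$C2^R\omega^2q^2\sum_{j\ge1}\alpha(jq)^{1-2/s}\le\omega^2n^{-2}.$$

This proves (A.5).

Since $EB_1=0$ and $EB_j^2\le Cq$, we have $|u_1^{(l)}|+|u_2^{(l)}|\le C\varepsilon^2$. Together with Lemma 2, this gives, for every $q\le l<2q$,

$$\sum_{r=3}^R2^r|u_r^{(l)}|\le C(\varepsilon^3+\varepsilon^2/n),\qquad\sum_{r=1}^R2^r|u_r^{(l)}|\le C\varepsilon^2\le\frac12. \tag{A.6}$$

We claim that $G_k=(1+w_k)G_{k-1}$ with $|w_k|\le C\varepsilon^2\le1/2$. If this holds at all earlier indices, then $|G_{k-r-1}/G_{k-1}|\le2^r$. The claim at $k$ follows from (A.6), because $w_k=\sum_ru_rG_{k-r-1}/G_{k-1}$. For $k\ge3$ the ratios with $r=1,2$ are $1+O(\varepsilon^2)$, so

$$w_k=u_1+u_2+O(\varepsilon^3+\varepsilon^2/n).$$

By stationarity, $u_1+u_2=\varphi_{2q}(\omega)-\varphi_q(\omega)$. By Lemma 1 its real part is

$$-\tfrac12\omega^2\{q\sigma^2+O(1)\}+O(\varepsilon^{s'}).$$

For large $A$ and $n$, condition (iii) now gives $\mathrm{Re}\,w_k\le-\varepsilon^2/3$. Hence $|1+w_k|\le e^{-\varepsilon^2/4}$ for $k\ge3$, which proves the bound on $G_k$.

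Finally, apply (A.4) to (A.5), with $f_0=1$ and $f_k=u_k^{(l)}I(k\le R)+e_k$. By (A.6) and $e^{\varepsilon^2/4}\le2$,

$$|a_N|\le Ce^{-N\varepsilon^2/4}+C\varepsilon^{-2}\omega^2n^{-2}.$$

The last claim follows because $Nq\ge m/2$. $\square$

Put $b=2\sqrt q\,|\bar Y-\theta|$ and $\Omega=\{b\le1\}$. Then $P(\Omega^c)\le Eb^2\le Cq/n$. Let

$$\Delta(\omega)=\sum_{r=1}^R\big(|\hat u_r-u_r|+|\hat u_r^{(l)}-u_r^{(l)}|\big).$$

**Lemma 4.** *The bound*

$$E\{\Delta(\omega)I_\Omega\}\le Cq\omega^2n^{-1/2}\{\sqrt q+\chi(x)\}$$

*holds with $x=1/\omega$. If $s\le4$, it also holds with $x=\sqrt{m_*}$.*

*Proof.* Put $g(v)=e^{iv}-1-iv$. Let $W_r=\xi_1\cdots\xi_r$ for $r\ge2$, and let $W_1=g(\omega B_1)$. Then $EW_r=u_r^{(l)}$. The last two bounds of Lemma 2 hold with $W_r$ in place of $V_r$ for all $1\le r\le R$. For $r=1$ this follows from (A.2) and $|g(v)|\le2\min(v^2,|v|)$.

Let $u_r^\circ$ be the average that defines $\hat u_r^{(l)}$, computed with the true $\theta$. It has at least $n/2$ terms. We have $|W_rI_r|\le4\cdot3^R\omega^2y^2$. By (A.1), two shifted copies of $W_rI_r$ whose starting times differ by at least $(r+2)q$ have covariance at most $\omega^4n^{-8}$ in modulus. Therefore

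$$E|u_r^\circ-u_r^{(l)}|\le C(rq/n)^{1/2}\|W_rI_r\|_2+2\|W_r(1-I_r)\|_1+\omega^2n^{-4}.$$

Replacing $\theta$ by $\bar Y$ changes each $\omega B_j$, and hence each $\xi_j$, by at most $\varepsilon b$. On $\Omega$, for $r\ge2$, it changes $W_r$ by at most

$$\prod_{j\le r}(|\xi_j|+\varepsilon b)-\prod_{j\le r}|\xi_j|\le bV_r.$$

Moreover,

$$E(bV_rI_\Omega)\le C(q/n)^{1/2}\|V_rI_r\|_2+\|V_r(1-I_r)\|_1.$$

Since $|g'(v)|\le|v|$, the change in $W_1$ on $\Omega$ is at most $\varepsilon b(\omega|B_1|+\varepsilon)$. This has mean at most $C(q/n)^{1/2}\beta$.

Summing over $r$, for both lengths of the first block, gives

$$E(\Delta I_\Omega)\le C\{(q/n)^{1/2}\beta+\omega^2\tau+\omega^2n^{-3}\}.$$

For the first claim take $y=\bar y$ and $x=1/\omega$. For the second take $x=y=\sqrt{m_*}$. Then $\chi(y)\le Cy^2/\sqrt n$, and $y^2\ge\sqrt{nq}$ because $s\le4$. Hence $\tau\le Cqn^{-1/2}\{\sqrt q+\chi(y)\}$. $\square$

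**Proof of Theorem 1.** By (1) and (7), $p|\hat\mu_{p,m}-\mu_{p,m}|\le\sup_x|\hat H(x)-H_m(x)|$, so it suffices to prove the first bound. Write $S_{t,m}=Z_{t+1}+\dots+Z_{t+m}$. A superscript $\circ$ marks an empirical quantity computed from the $S_{t,m}$ instead of the $\hat S_t$.

*Short horizons.* Let $m<q$. Let $F$ be the distribution function of $S_m$, and put $\bar F(x)=P(|S_m|\ge|x|)$. The covariance of $I(S_{0,m}\le x)$ and $I(S_{k,m}\le x)$ is at most $\bar F(x)$ in modulus. For $k\ge m$ it is also at most $\alpha(k-m+1)$.

Choose $\delta>0$ with $s'(1-\delta)>2$. Then $\mathrm{Var}\,F^\circ(x)\le C(m/n)\bar F(x)^{1-\delta}$, and Lemma 1 gives

$$E\sup_x|\tilde H(x)-H_m(x)|\le\int E|F^\circ-F|\,dx+mE|\bar Y-\theta|\le Cm/\sqrt n.$$

This argument is valid for all $m\le n/2$. For $m<q\le h^2$ we have $(m/n)^{1/2}\le(h/\sqrt{\log n})\gamma_{n,m}$, so Markov's inequality settles this case. From now on let $m\ge q$.

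*Stability of the recursion.* Put $d_k=\hat a_k-a_k$, $d=\max_{k\le N}|d_k|$ and $\bar e=\max_{k\le N}|e_k|$. Subtracting (A.5) from (6) gives a recursion of the form (A.4), with $f_0=0$ and

$$f_k=\sum_{r=1}^{(k-1)\wedge R}(\hat u_r-u_r)\hat a_{k-r-1}+(\hat u_k^{(l)}-u_k^{(l)})I(k\le R)-e_k.$$

Since $|a_k|\le1$, we have $|f_k|\le\Delta(1+d)+\bar e$. By Lemma 3,

$$\Gamma=\sum_{k<N}|G_k|\le Cq^{-1}\min(m,\omega^{-2}),\qquad d\le\Gamma\{\Delta(1+d)+\bar e\}.$$

If $\Gamma\Delta\le1/2$, then $d\le2\Gamma(\Delta+\bar e)$, and projection onto the unit disk does not increase the error. If $\Gamma\Delta>1/2$, then $|\hat\varphi_m-\varphi_m|\le2\le4\Gamma\Delta$. In both cases

$$|\hat\varphi_m(\omega)-\varphi_m(\omega)|\le4\Gamma(\Delta+\bar e). \tag{A.7}$$

*The smoothed term.* By (4), (A.7) and Lemma 4,

$$E\Big\{I_\Omega\sup_x|\hat H_{m,h}(x)-H_{m,h}(x)|\Big\}\le\frac C{\sqrt n}\int_0^{1/h}\min(m,\omega^{-2})\{\sqrt q+\chi(x_\omega)\}\,d\omega. \tag{A.8}$$

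Here we take $x_\omega=\sqrt{m_*}$ if $s\le4$ and $m>m_*$, and $x_\omega=1/\omega$ otherwise.

Note that $\int_0^\infty\min(m,\omega^{-2})\,d\omega=2\sqrt m$. This evaluates the bound when $x_\omega$ is constant, and also when $s>4$, since $\chi$ is then bounded. In the remaining case $s\le4$ and $m\le m_*$, the function $\chi$ is increasing, and

$$\int_0^1\min(m,\omega^{-2})\chi(1/\omega)\,d\omega=\int_1^{\sqrt m}\chi(x)\,dx+m\int_{\sqrt m}^\infty\frac{\chi(x)}{x^2}\,dx\le C\sqrt m\,\chi(\sqrt m).$$

The last step uses $s>2$. In all cases (A.8) is at most $C(m/n)^{1/2}\{\sqrt q+\chi(\sqrt M)\}$.

*The correction term.* By the symmetry of $U$,

$$d_h(y)=E(hU-|y|)_+=\frac1\pi\int_0^\infty\cos(\omega y)\,\frac{1-\kappa(h\omega)}{\omega^2}\,d\omega.$$

The weight in this integral is nonnegative, with total mass $d_h(0)\le Ch$. If $m>n/2$, then $\sup|\hat J-J|=\sup J\le Ch\le Ch(m/n)^{1/2}$.

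Let $m\le n/2$. By (A.1), the empirical characteristic function of the $S_{t,m}$ has variance at most $Cm/n$ at each frequency. The integral representation gives $E\sup|J^\circ-J|\le Ch(m/n)^{1/2}$.

Esseen's concentration inequality (Petrov, 1995, Chapter 1) and Lemma 3 give

$$\sup_xP(x\le S_m\le x+h)\le Ch\int_0^{1/h}|\varphi_m(\omega)|\,d\omega\le Ch/\sqrt m.$$

Also $|d_h'(y)|=P(hU>|y|)\le\min(1,Ch^2/y^2)$ for $y\ne0$. Summing over intervals of length $h$ shows that $J$ has Lipschitz constant at most $Ch/\sqrt m$. Since $\hat J(x)=J^\circ\{x+m(\bar Y-\theta)\}$,

$$E\sup|\hat J-J|\le Ch(m/n)^{1/2}+Ch\sqrt m\,E|\bar Y-\theta|\le Ch(m/n)^{1/2}.$$

Combining the two terms of (3), and using $\sqrt{\log n}\le\sqrt q\le h$, we obtain

$$E\{I_\Omega\sup|\hat H-H_m|\}\le C(h/\sqrt{\log n})\sqrt m\,\gamma_{n,m}.$$

Markov's inequality and $P(\Omega^c)\le Cq/n$ complete the proof. $\square$

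**Proof of Theorem 2.** We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of the sample have Kullback–Leibler divergence at most $1/2$, then under one of them any estimator errs by at least half the distance between the two targets, with probability at least $1/4$. It suffices to construct one pair for each term of (8). Let $\zeta_t$ and $\zeta'_t$ be independent standard normal variables. All the processes below have mean zero.

*The first term.* Put $L=m\wedge\lceil\log n/\{4\log(1/\rho)\}\rceil$ and $\vartheta=(L/n)^{1/2}$. Compare $Y_t=\zeta_t$ with

$$Y_t=\zeta_t+\frac{\sqrt\vartheta}L\sum_{j=0}^{L-1}\zeta'_{t-j}.$$

Conditions (ii) and (iii) hold for both. The second process has covariance matrix $I+\Xi$, where $\Xi$ is positive semidefinite with entries $\vartheta(L-|j-k|)_+/L^2$ and operator norm at most $\vartheta$.

For a Gaussian process, $\alpha(k)$ is at most the largest correlation between linear functions of the past and of the future (Kolmogorov and Rozanov, 1960). Hence $\alpha(k)\le\vartheta\le\rho^L$ for large $n$. Also $\alpha(k)=0$ for $k\ge L$, so (i) holds.

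For $n$ observations the divergence is at most $\|\Xi\|_F^2/4\le n\vartheta^2/(2L)=1/2$. The coefficients of the $\zeta'_j$ in $S_m$ sum to $m\sqrt\vartheta$, and at most $2m$ of them are nonzero. So $\mathrm{Var}\,S_m\ge m(1+\vartheta/2)$ under the second law. Both sums are normal, and their shortfalls differ by at least $c\sqrt m\,\vartheta$. This gives the first term of (8).

*The second term.* If $M$ is below a constant $M_0$, the second term is at most a constant times the first. We may therefore assume $M\ge M_0$, with $M_0$ large. Put

$$L=\Big\lceil\frac{\log M}{2\log(1/\rho)}\Big\rceil,\qquad a=\frac{\sqrt M}L,\qquad\lambda_0=\frac{c_1}{La^s},\qquad\delta=c_2\Big(\frac{\lambda_0}n\Big)^{1/2}.$$

Then $a\ge1$ and $L\le m\wedge n$. Let the $\eta_t$ be independent of each other and of the $\zeta_t$, each being the difference of two independent Poisson variables with mean $\lambda/2$. Consider

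$$Y_t=\zeta_t+a\sum_{j=0}^{L-1}\eta_{t-j},\qquad\lambda\in\{\lambda_0,\lambda_0+\delta\}.$$

Since $M_0\le M\le m_*$, the quantity $n\lambda_0=c_1nL^{s-1}M^{-s/2}$ is at least $cc_1$. Given $c_1$, we can thus choose $c_2\le1/2$ so that $\delta\le\lambda_0$.

We check that both processes lie in $\mathcal P$. The moving sum of the $\eta$'s is bounded in modulus by a Poisson variable with mean $L\lambda\le2c_1a^{-s}$. When this mean is at most 1, the $s$th moment is at most $CL\lambda$. So (ii) holds for small $c_1$. Also $\sigma^2=1+\lambda M\ge1$, and $\lambda M\le1$ for large $M_0$.

If $\eta_{-L+1},\dots,\eta_0$ are set to zero in the future of the process, that future becomes independent of the past. It changes with probability at most $L\lambda$. Hence

$$\alpha(k)\le2L\lambda\le\rho M^{-1/2}\le\rho^L.$$

Since $\alpha(k)=0$ for $k\ge L$, condition (i) holds.

The sample is a function of the $\zeta_t$ and of at most $4n$ independent Poisson variables. Each Poisson variable contributes at most $\delta^2/(2\lambda_0)$ to the divergence. The total is at most $2c_2^2\le1/2$.

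Let $S^{(0)}$ and $S^{(1)}$ denote $S_m$ under the two laws. Then $S^{(1)}$ has the law of $S^{(0)}+W$, where $W=\sum_jw_j\eta'_j$ is independent of $S^{(0)}$ and the $\eta'_j$ are like the $\eta_j$ with $\lambda=\delta$. The weights lie in $[0,\sqrt M]$ and sum to $m\sqrt M$, and at most $2m$ are nonzero. Therefore

$$\tfrac12\delta mM\le EW^2\le m,\qquad EW^4=3(EW^2)^2+\delta\sum_jw_j^4\le4mEW^2.$$

By the Cauchy–Schwarz inequality,

$$E\min(W^2,m)\ge\frac{(EW^2)^2}{EW^2+EW^4/m}\ge\frac{\delta mM}{10}.$$

Let $\nu$ be the VaR of $S^{(1)}$. Chebyshev's inequality gives $|\nu|\le C\sqrt m$. The variable $S^{(0)}$ is the sum of a $\mathcal N(0,m)$ variable and an independent centered variable with variance at most $m$. Its density is therefore at least $c/\sqrt m$ on $[\nu-\sqrt m,\nu+\sqrt m]$. This density is the second derivative of the convex function $H^{(0)}(x)=E(S^{(0)}-x)_+$. By (1) and the symmetry of $W$,

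$$\begin{aligned}p\{\mu^{(1)}_{p,m}-\mu^{(0)}_{p,m}\}&\ge E\Big\{\frac{H^{(0)}(\nu+W)+H^{(0)}(\nu-W)}2-H^{(0)}(\nu)\Big\}\\&\ge\frac c{\sqrt m}E\min(W^2,m)\ge c\sqrt m\,\delta M.\end{aligned}$$

Finally, $\delta M=c_2\sqrt{c_1}\,n^{-1/2}M^{1-s/4}L^{(s-1)/2}$, which is of the order of the second term of (8). $\square$

**Proofs of Theorems 3 and 4.** If $m/\log n\to\infty$, then $\gamma_{n,m}=o\{(m/n)^{1/2}\}$, because $1-s/4<1/2$. Theorem 1 then gives $\hat\mu_{p,m}-\mu_{p,m}=o_p(m/\sqrt n)$. Under (i)–(iii), the partial sums of $Z_t/\sigma$ obey the functional central limit theorem (Rio, 2017, Chapter 4). Both claims about $\hat\mu_{p,m}$ follow.

Now let $m\to\infty$ and $m/n\to0$. Let $\mu^\circ$ and $\nu^\circ$ be the sample ES and sample VaR of the $S_{t,m}$, and write $\nu=\nu_{p,m}$. Then

$$\tilde\mu_{p,m}=\mu^\circ-m(\bar Y-\theta),\qquad m\bar Y+\tilde\mu_{p,m}=m\theta+\mu^\circ. \tag{A.9}$$

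The variable $S_m/(\sigma\sqrt m)$ is asymptotically standard normal, and $\mathrm{Var}\,F^\circ(x)\le Cm/n$. Hence $\nu/(\sigma\sqrt m)\to z$ and $\nu^\circ-\nu=o_p(\sqrt m)$.

Choose $w\in[0,1]$ with $P(S_m>\nu)+wP(S_m=\nu)=p$. The average over $t$ of

$$1-p^{-1}\{I(S_{t,m}>\nu)+wI(S_{t,m}=\nu)\}$$

is a subgradient of $x+p^{-1}H^\circ(x)$ at $\nu$. It has mean zero and variance $O(m/n)$. Convexity therefore gives

$$\mu^\circ-\mu_{p,m}=p^{-1}\{H^\circ(\nu)-H_m(\nu)\}+o_p(m/\sqrt n).$$

The average of the $S_{t,m}$ differs from $m(\bar Y-\theta)$ by a linear form in the $Z_t$. At most $2m$ of its coefficients are $O(m/n)$, and the rest are $O(m^2/n^2)$. The difference is thus $o_p(m/\sqrt n)$.

By (A.9), each of the two estimation errors, divided by $\sigma\sqrt m$, equals the centered average of $f_m\{S_{t,m}/(\sigma\sqrt m)\}$ plus $o_p\{(m/n)^{1/2}\}$. Here $f_m$ converges uniformly to $f$, where $f(x)=(x-z)_+/p$ for the total ES and $f(x)=(x-z)_+/p-x$ for the centered ES.

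Group the indices $t$ into runs of length $m$, and let $T_1,T_2,\dots$ be the averages over these runs. An incomplete last run contributes $O_p(m/n)$. The $T_j$ are stationary and have uniformly bounded moments of order $s'>2$. At lags $k\ge3$ their mixing coefficients are at most $D\rho^{(k-2)m}$, so the covariances at those lags sum to $o(1)$.

By the functional central limit theorem, any finite set of the $T_j$ converges jointly to the variables $\int_{j-1}^jf\{\mathbb B(u+1)-\mathbb B(u)\}\,du$, where $\mathbb B$ is Brownian motion. Their covariances converge by uniform integrability. With $c_k=E\{f(\zeta_0)\mathrm{He}_k(\zeta_0)\}$, the long-run variance of the $T_j$ therefore tends to

$$2\int_0^1\sum_{k\ge1}\frac{c_k^2}{k!}(1-u)^k\,du=2\sum_{k\ge1}\frac{c_k^2}{(k+1)!}.$$

Integration by parts gives $c_k=\mathrm{He}_{k-2}(z)\Phi'(z)/p$ for $k\ge2$. Also $c_1=1$ for the total ES and $c_1=0$ for the centered ES. The limiting variances are thus $1+v_p$ and $v_p$.

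For a triangular array with uniformly geometric mixing and uniformly bounded moments of an order above two, the normalized sums are asymptotically normal whenever their variances converge (Ekström, 2014). Applying this to the $T_j$, of which there are $(1+o(1))n/m\to\infty$, completes both proofs. $\square$
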